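# Discount-Free Truncation of Gaussian Partially Observable Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially observable Markov game (POMG), old observations can stay useful after they stop being informative about the state, because they help to predict what the other players remember. We determine when they can nevertheless be discarded in POMGs with stable linear-Gaussian dynamics, private sensors, publicly observed control inputs and arbitrary bounded rewards. Beliefs may depend on strategies. For two players, we construct a finite game each of whose Nash equilibria lifts to an $\varepsilon$-Nash equilibrium of the POMG for all discount factors near one. The lifted strategies use a window of length polynomial in $1/\varepsilon$ and independent of the discount factor. In particular, the zero-sum games in this class have a uniform value. For three or more players we obtain an exact criterion. If the state has transition matrix $A$ and noise covariance $Q$, then finite windows suffice in every game if and only if $Q^{-1}A$ is symmetric or skew-symmetric.

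## I. Introduction

In a POMG, several players act on a hidden state that each of them sees through a different sensor. A single decision maker with a stable filter can discard old observations at little cost [1]. A player in a game faces a further difficulty. If her opponent uses his last $\ell$ observations, she needs somewhat more than $\ell$ of her own to predict him. He then needs more still to predict her, and no window length closes this regress.

The common-information approach [2], [3] reduces a POMG to a Markov game when beliefs do not depend on strategies. Within that approach, Sang and Maheshwari [4] show that equilibria of a finite-window game are approximate equilibria of the infinite-horizon game. They exclude the regress by assumption: a player's belief about the others' entire windows must be almost unaffected by her observations outside her own window [4, Assumption 5]. This fails already for two noisy observers of a scalar autoregression (Example 1). Their bound on the normalized Nash gap also grows like $1/(1-\delta)$ in the discount factor $\delta$. We therefore ask:

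> When do players with correlated private information about a persistent state have approximate equilibria whose memory does not grow with their patience?

We answer this question for linear-Gaussian dynamics, with no forgetting assumption on private beliefs and no strategy independence. Each player keeps certain linear combinations of her recent observations and discards the rest. The combinations are chosen so that what she discards says almost nothing about what the others keep.

Such summaries exist for every two-player model, and for any number of players when the observations are time-reversible (Theorem 1). They define a finite game, all of whose equilibria lift to the POMG with a gap that stays small as $\delta\to1$ (Theorem 2). Conversely, every state process that is not reversible up to a sign supports a three-player game in which no finite window suffices (Theorem 3).

The positive results have two steps. We first find finite-dimensional subspaces that are almost invariant under the players' conditional expectations. We then show that these subspaces let the players restart the game, even against a deviator who remembers everything (Lemma 3). For the converse, we build a map without approximate fixed points out of three players' conditional expectations (Lemma 4) and turn it into a game (Lemma 5).

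### A. Related Works

The closest work is [4]. It has finite states and observations, so neither model contains the other. Common information is compressed in [5] and private information in [6], and [7] uses finite windows to learn equilibria of potential games with decoupled dynamics. Their guarantees depend on the horizon. Our Definition 3 is a variant of the sufficiency conditions in [4], [6], [8]. Our contribution is to prove that it can be met.

A uniform value is known to exist with public signals under a Doeblin condition [9], and when two players privately observe independent irreducible aperiodic chains [10]. We restart play in blocks as in [10]. The difficulty here is that correlated private information survives a restart.

The regress of forecasts under Gaussian signals goes back to Townsend [11]. For linear best responses, finite-dimensional approximations and exact representations are given in [12], [13]. A recent treatment of linear-quadratic games assumes a bounded depth of reasoning [14]. We allow arbitrary bounded rewards and unrestricted deviations. The existence theorem of [15] does not apply to infinite histories, whose joint law is typically singular with respect to the product of its marginals. Games without measurable approximate equilibria [16], and information structures in which remote signals keep their value [17], are known for specially constructed discrete signals.

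Several of our tools are borrowed. The two-player summary adapts the proof of the Weyl–von Neumann theorem [18]. The reversible summary uses the folding of local cosine bases [19], in the spirit of Berg's technique [20]. Lipschitz maps of a Hilbert ball without approximate fixed points are classical [21], but we need one that conditional expectations can compute. Ours uses the two pairings of a half-line that appear in Kitaev's chain [22]. Having players evaluate gates is an idea from [23].

## II. Preliminaries

### A. Gaussian Partially Observable Markov Game

There are players $1,\dots,N$ with finite action sets, and a hidden state $s_t\in\mathbb R^n$. At stage $t\ge0$ the sensors read
$$o_{j,t}=C_js_t+v_{j,t},\qquad j=0,\dots,N.$$
Sensor $0$ is public and may be absent. Sensor $i\ge1$ is seen only by player $i$. The players choose a joint action $a_t$, and player $i$ earns $r_i(s_t,a_t)$, which she does not observe.

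Next, a public signal $c_{t+1}$ and private signals $p_{1,t+1},\dots,p_{N,t+1}$ are drawn from a finite set, with a joint law that depends only on $a_t$. The state moves to
$$s_{t+1}=As_t+b(c_{t+1})+w_{t+1}.$$
We write $C$ and $v_t$ for the stacked sensor matrices and noises.

**Assumption 1.** The spectral radius of $A$ is less than one. The noises $w_t\sim\mathcal N(0,Q)$ and $v_t\sim\mathcal N(0,R)$ are independent of each other and across time, and $Q,R$ are positive definite. The state $s_0$ is independent of the noises and has the stationary law of the system with $b=0$. The rewards are Borel and $|r_i|\le1$.

**Remark 1.** If $c_{t+1}=a_t$, every player controls the state and can signal her information, so beliefs depend on strategies. Imperfect, private or absent monitoring is also allowed. The restriction is that actions move the state only through the public signal.

A *strategy* of player $i$ chooses $a_{i,t}$ as a measurable function of $t$, an independent private random seed, and the values of $(o_0,o_i,c,p_i)$ up to time $t$. It has *window* $\ell$ if it uses only $t$, the seed, and the last $\ell$ of these values. Payoffs are normalized:
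$$V_i^\delta(\pi)=(1-\delta)\,\mathbb E^\pi\sum_{t\ge0}\delta^t r_i(s_t,a_t).$$

**Definition 1.** A profile $\pi$ is an *$\varepsilon$-Nash equilibrium* at $\delta$ if $V_i^\delta(\pi_i',\pi_{-i})\le V_i^\delta(\pi)+\varepsilon$ for every $i$ and every strategy $\pi_i'$, with no restriction on its memory.

**Definition 2.** A game *admits finite windows* if for every $\varepsilon>0$ there is an $\ell$ such that, for all $\delta$ close enough to one, some profile with window $\ell$ is an $\varepsilon$-Nash equilibrium at $\delta$.

### B. Reformulating the POMG with Exogenous Observations

Let $m_0=0$ and $m_{t+1}=Am_t+b(c_{t+1})$. This process is public and bounded. Put
$$x_t=s_t-m_t,\qquad y_{j,t}=o_{j,t}-C_jm_t .$$
Then $x_{t+1}=Ax_t+w_{t+1}$ and $y_t=Cx_t+v_t$. So $(x,y)$ is a stationary Gaussian process that no strategy affects. We extend it to negative times.

Fix $\rho<1$ above the spectral radius of $A$. The letter $K$ denotes constants that depend only on $A,Q,C,R$ and $\max|b|$, and may change from line to line. We call the scalar entries of $(x_t,y_t)_{t\le0}$ the *coordinates*, and $-t$ their *lag*.

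**Lemma 1.** The covariance operator $\Omega$ of the coordinates satisfies $K^{-1}I\preceq\Omega\preceq KI$, and its block between lags $j$ and $k$ has norm at most $K\rho^{|j-k|}$. Hence every $u$ in the closed span of the coordinates has a unique coefficient sequence $\beta\in\ell^2$, and for every set $\mathcal J$ of coordinates,
$$\operatorname{Var}(u\mid\mathcal J)\ge K^{-1}|\beta_{\mathcal J^c}|^2,\qquad \|\mathbb E[u\mid\mathcal J]\|_2\le K\,|\operatorname{Cov}(u,\mathcal J)|. \tag{1}$$

## III. Approximating Nash Equilibrium Using a Truncated Game

### A. Finite-Memory Representation of Private Information

**Definition 3 (Sufficient summary).** A *summary of length $\ell$* is a tuple $z=(z_0,\dots,z_N)$ of random vectors whose entries are jointly linearly independent, such that:

- $z_0$ is a linear function of $(y_{0,t})_{-\ell<t\le0}$;
- for $i\ge1$, $z_i$ is a linear function of $(y_{0,t},y_{i,t})_{-\ell<t\le0}$.

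Let $h_i$ consist of $(y_{0,t},y_{i,t})_{-\ell<t\le0}$ together with all coordinates of lag at least $\ell$. Let $U_i=(x_0,(z_j)_{j\ne0,i})$. The summary is *$\eta$-sufficient* if, for every player $i$,
$$\mathbb E\,\big\|\mathbb P(U_i\in\cdot\mid h_i)-\mathbb P(U_i\in\cdot\mid z_0,z_i)\big\|_{\rm TV}\le\eta. \tag{2}$$

Thus a player gains almost nothing from her raw observations, even if she is also told everything that happened before the window. Plain windows do not have this property.

**Example 1.** Let $n=1$, $A\ne0$ and $y_{i,t}=x_t+v_{i,t}$ for $i=1,2$, with independent noises. Let $z_i$ list the last $\ell$ observations of player $i$. The variable $x_{-\ell}-Ax_{1-\ell}$ is independent of all later states and observations, so
$$\operatorname{Cov}(y_{2,1-\ell},\,y_{1,-\ell}\mid z_1)=A\operatorname{Var}(x_{1-\ell}\mid z_1).$$
By (1), this stays away from zero as $\ell\to\infty$. The observation that player 1 has just dropped remains informative about player 2's window. So the error in (2), and in the analogue of [4, Assumption 5], does not vanish.

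We say that the observations are *reversible up to sign* if, for some $\kappa\in\{1,-1\}$,
$$\operatorname{Cov}(y_t,y_0)^{\top}=\kappa^t\operatorname{Cov}(y_t,y_0)\qquad\text{for all }t\ge1. \tag{3}$$
For instance, (3) holds whenever $C$ has rank one, that is, whenever all sensors measure the same scalar.

**Theorem 1 (Existence of summaries).** Suppose that Assumption 1 holds, and let $\eta\in(0,1)$.

(a) If $N=2$, there is an $\eta$-sufficient summary of length at most $K\eta^{-8}$ with at most $K\eta^{-2}$ entries.

(b) If (3) holds, then for any $N$ there is an $\eta$-sufficient summary of length at most $K\eta^{-2}$.

The summary in (b) is explicit. Each sensor's window, of length $2L+1$, is folded in half:
$$z_{i}(j)=\cos\tfrac{\pi j}{4L}\;y_{i,-j}+\kappa^{L-j}\sin\tfrac{\pi j}{4L}\;y_{i,j-2L}\quad(0\le j<L),\qquad z_{i}(L)=y_{i,-L}. \tag{4}$$
Both parts are verified with the following criterion.

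**Lemma 2.** Let $U$ be a finite-dimensional vector, jointly Gaussian with a family $h$, and let $h'$ consist of linear functions of $h$. If $\operatorname{Cov}(U\mid h)\succeq\lambda I$ with $\lambda>0$, then
$$\mathbb E\big\|\mathbb P(U\in\cdot\mid h)-\mathbb P(U\in\cdot\mid h')\big\|_{\rm TV}\le\frac{\|\mathbb E[U\mid h]-\mathbb E[U\mid h']\|_2}{2\sqrt\lambda}.$$

### B. Constructing the Truncated Game

Fix a summary $z$ of length $\ell$ and a horizon $T\ge\ell$. Put
$$X=(x_0,\dots,x_{T-1}),\qquad Y=(z,y_1,\dots,y_{T-1}).$$
A *quantizer* is a partition of $\mathbb R$ into finitely many intervals, called cells. Let $\tilde Y$ be obtained by redrawing each entry of $Y$ independently from the standard normal law conditioned on that entry's cell. The quantizer is *$\eta$-fine* if the laws of $(X,Y)$ and $(X,\tilde Y)$ are within $\eta$ in total variation.

Such quantizers exist. Indeed, $(X,Y)$ is nondegenerate, so it has a density with respect to $\mathrm{Law}(X)\otimes\mathcal N(0,I)$. The density of $(X,\tilde Y)$ is the conditional expectation of that density given $X$ and the cells. Along refining partitions that generate the Borel sets, it converges to the original density in $L^1$.

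The *truncated game* has stages $0,\dots,T-1$. Before stage $0$, player $i$ learns the cells of $(z_0,z_i)$. Before stage $t\ge1$, she learns $c_t$, $p_{i,t}$ and the cells of $(y_{0,t},y_{i,t})$. Her payoff is
$$\tilde V_i=\mathbb E\,\frac1T\sum_{t<T}r_i(x_t+m_t,a_t).$$
After $X$ is integrated out, this is a finite game, so it has a mixed Nash equilibrium. Neither the summary nor the quantizer depends on the rewards.

### C. Nash Approximation Gap due to Truncation

**Definition 4 (Lifted strategy).** Let $\chi$ be a mixed profile of the truncated game. Its *lift* divides time into blocks of length $2\ell+T$. In the block that starts at $\tau$, define
$$\hat m_\tau=0,\qquad \hat m_{t+1}=A\hat m_t+b(c_{t+1}),\qquad \hat y_{j,t}=o_{j,t}-C_j\hat m_t.$$
Each player $i$ takes a fixed action for $2\ell$ stages. At time $\theta=\tau+2\ell$ she computes $(z_0,z_i)$ from her last $\ell$ values of $\hat y$ and draws a fresh pure strategy from $\chi_i$. She follows it for the remaining $T$ stages, using $\hat y$ in place of $y$.

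The lift has window $2\ell+T$.

**Theorem 2 ($\varepsilon$-Nash equilibrium approximation).** Suppose that Assumption 1 holds, the summary is $\eta$-sufficient and the quantizer is $\eta$-fine. Then, for every $\delta\in(0,1)$, the lift of every Nash equilibrium of the truncated game is an $\varepsilon$-Nash equilibrium at $\delta$, with
$$\varepsilon=K\Big(\eta+\frac1\ell+\frac{\ell}{T}+(1-\delta)T\Big).$$
The same holds for the average payoff over $H$ stages, with $T/H$ in place of $(1-\delta)T$.

**Corollary 1 (Discount-free memory and uniform value).** Suppose that Assumption 1 holds, and that $N=2$ or (3) holds. For every $\varepsilon\in(0,1)$, a single finite-window profile is an $\varepsilon$-Nash equilibrium for all $\delta$ near one and for all long horizons. Its window is at most $K\varepsilon^{-9}$ if $N=2$, and at most $K\varepsilon^{-3}$ under (3). Every two-player zero-sum game satisfying Assumption 1 has a uniform value.

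Theorem 2 rests on a comparison within one block.

**Lemma 3.** Under the hypotheses of Theorem 2, let $\chi$ be an equilibrium of the truncated game, and let all players other than $i$ follow its lift. Whatever player $i$ does, her expected average reward over the last $T$ stages of any block is at most
$$\tilde V_i(\chi)+K(\eta+\rho^\ell+1/T).$$
If she also follows the lift, it is at least $\tilde V_i(\chi)-K(\rho^\ell+1/T)$.

### D. Three or More Players

**Theorem 3 (Characterization).** Fix $A$ and $Q$ as in Assumption 1. Among games that satisfy Assumption 1 with these $A$ and $Q$, the following are equivalent.

1. $Q^{-1}A$ is symmetric or skew-symmetric.
2. Every game, with any number of players, admits finite windows.
3. Every three-player game with $b=0$ and no monitoring of actions admits finite windows.

If (1) fails, there are a game as in (3) and an $\varepsilon_0>0$ with the following property. For every $\ell$ and all $\delta$ close enough to one, no profile with window $\ell$ is an $\varepsilon_0$-Nash equilibrium.

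The first statement always holds for $n=1$, and it fails for almost every $(A,Q)$ when $n\ge2$. It can fail with $A$ arbitrarily small, so fast mixing does not help.

The converse uses two lemmas about a single stage played after an infinite past. Let $b=0$, so that $(s,o)=(x,y)$. Write $\mathbb E_i$ for conditional expectation given $(o_{i,t})_{t\le0}$. A *circuit* takes a square-integrable function $f$ of player 1's observations and computes
$$u_1=\mathbb E_1\mathbb E_3\,\varphi_1(f),\qquad u_g=\mathbb E_1\mathbb E_{j(g)}\,\varphi_g(u_1,\dots,u_{g-1},s_0)\quad(2\le g\le G). \tag{5}$$
It outputs $\Psi(f)=\psi(u_1,\dots,u_G)$. Here $j(g)\in\{2,3\}$, $j(1)=3$, and $\varphi_g,\psi$ are bounded Lipschitz real functions.

**Lemma 4.** If $Q^{-1}A$ is neither symmetric nor skew-symmetric, there are three sensors satisfying Assumption 1, a circuit $\Psi$ and $\gamma>0$ such that $\|\Psi(f)-f\|_2\ge\gamma$ for all $f$.

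**Lemma 5.** Given such sensors and such a circuit, there are finite action sets, rewards and $\varepsilon_1>0$ with the following property. Whenever each $a_i$ is a measurable function of $(o_{i,t})_{t\le0}$ and an independent private seed, some player $i$ can increase $\mathbb E\,r_i(s_0,a)$ by at least $\varepsilon_1$.

All proofs are in Section V.

## IV. Conclusion

In stable linear-Gaussian POMGs with public control inputs, two players can always truncate their private information, with a window that does not depend on their patience. For three or more players, truncation is possible in every game exactly when the state process is reversible up to sign.

The equilibria we construct are Nash equilibria and need not be sequentially rational. The impossibility result concerns windows, and it does not exclude other forms of bounded memory. We have not optimized the exponents or treated hidden control inputs.

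## V. Proofs

### Proof of Lemma 1

The map $(x,y)\mapsto(w,v)$ given by $w_t=x_t-Ax_{t-1}$ and $v_t=y_t-Cx_t$ is bounded on $\ell^2$. Its inverse is bounded because $x_t=\sum_{k\ge0}A^kw_{t-k}$. Since $Q$ and $R$ are positive definite, the bounds on $\Omega$ follow. The decay follows from $\|A^k\|\le K\rho^k$.

Subtracting from $u$ an element of the span of $\mathcal J$ leaves $\beta_{\mathcal J^c}$ unchanged, which gives the first inequality in (1). The second follows from $\|\mathbb E[u\mid\mathcal J]\|_2^2=g^\top\Omega_{\mathcal J\mathcal J}^{-1}g$, where $g=\operatorname{Cov}(\mathcal J,u)$. ∎

### Proof of Lemma 2

Let $\Sigma=\operatorname{Cov}(U\mid h)$, and let $\Delta$ be the covariance matrix of $\mathbb E[U\mid h]-\mathbb E[U\mid h']$. Then $\operatorname{Cov}(U\mid h')=\Sigma+\Delta$. The expected relative entropy between the two conditional laws is
$$\tfrac12\log\det(I+\Sigma^{-1}\Delta)\le\frac{\operatorname{tr}\Delta}{2\lambda}.$$
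Pinsker's and Jensen's inequalities give the claim. ∎

### Proof of Theorem 1(a)

*Step 1: A weighted norm.* For $u$ with coefficients $\beta_j$ at lag $j$, put $\|u\|_*^2=\sum_je^{2\vartheta j}|\beta_j|^2$. Conjugating $\Omega$ by the weights $e^{\vartheta j}$ changes it by at most $K\sum_{k\in\mathbb Z}\rho^{|k|}|e^{\vartheta k}-1|$ in operator norm. So for a small fixed $\vartheta>0$, both $\Omega$ and every $\Omega_{\mathcal J\mathcal J}^{-1}$ are bounded on the weighted sequence space.

The projection onto the span of $\mathcal J$ acts on coefficients as $\Omega_{\mathcal J\mathcal J}^{-1}\Omega_{\mathcal J,\cdot}$. It is therefore bounded for $\|\cdot\|_*$.

*Step 2: One self-adjoint operator.* Let $\mathcal H_0$ be the closed span of the public observations $(y_{0,t})_{t\le0}$, and let $\mathcal H_i$ be that of $(y_{0,t},y_{i,t})_{t\le0}$. Put $\mathcal K_i=\mathcal H_i\ominus\mathcal H_0$. Let $P_0,P_1,P_2$ be the orthogonal projections onto $\mathcal H_0,\mathcal K_1,\mathcal K_2$.

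On the external direct sum $\mathcal K_1\oplus\mathcal K_2$, define
$$\mathcal D(u_1,u_2)=(P_1u_2,\,P_2u_1).$$
This is a self-adjoint contraction, and it is bounded for $\|\cdot\|_*$. It anticommutes with the reflection $(u_1,u_2)\mapsto(u_1,-u_2)$.

Let $\mathcal X$ be the span of the entries of $x_0$, and let $V=P_1\mathcal X\oplus P_2\mathcal X$. Then $\dim V\le2n$, the reflection preserves $V$, and $\|v\|_*\le K\|v\|$ on $V$. Let $\mu$ be the sum of the spectral measures of $\mathcal D$ over an orthonormal basis of $V$.

*Step 3: Cutting the spectrum.* Fix a large integer $k$ and put $d=k^4$. The Jackson kernel [24] is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $d$ and has first absolute moment $O(1/d)$. Let $\omega$ have this density. For $t\in[-1,1]$, define
$$q_t(\cos\phi)=\mathbb P\big(\cos(\phi+\omega)>t\big).$$
Then $q_t$ is a polynomial of degree at most $d$ that maps $[-1,1]$ into $[0,1]$. For every $\lambda\in[-1,1]$,
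$$\int_{-1}^1|\mathbf 1\{\lambda>t\}-q_t(\lambda)|\,dt\le\mathbb E|\omega|\le K/d. \tag{6}$$

Cut $[-1,1]$ at the points $\pm(j+\upsilon)/k$ for $0\le j<k$, where $\upsilon\in(0,1)$. This gives intervals $I_{-k},\dots,I_k$ of length at most $2/k$, placed symmetrically about zero. Let $E_m$ be the spectral projection of $\mathcal D$ for $I_m$.

Each $\mathbf 1_{I_m}$ is a difference of two functions, each of which is a constant or a step at a cut. Replacing the steps by the corresponding $q_t$ gives a polynomial $g_m$ bounded by one on $[-1,1]$. We have
$$\sum_m(\mathbf 1_{I_m}-g_m)^2(\lambda)\le4\sum_{\text{cuts }t}|\mathbf 1\{\lambda>t\}-q_t(\lambda)|.$$
Integrate against $\mu$, average over $\upsilon$ and use (6). This shows that we can choose $\upsilon$ so that no cut is an atom of $\mu$ and
$$\sum_m\big\|(E_m-g_m(\mathcal D))|_V\big\|_{\rm HS}^2\le Kk/d. \tag{7}$$

*Step 4: An almost invariant subspace.* Let $Z_m$ be spanned by the left singular vectors of $E_m|_V$ whose singular values are at least $1/k$. These spaces are mutually orthogonal. Their sum $Z$ has dimension at most $2n(2k+1)$.

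The reflection maps $Z_m$ onto $Z_{-m}$. Hence $Z=Z^1\oplus Z^2$ with $Z^i\subset\mathcal K_i$.

On the range of $E_m$, the operator $\mathcal D$ is within $1/k$ of a scalar. Also, at most $2n(2k+1)$ singular values were discarded, each less than $1/k$. Therefore
$$\|(I-P_Z)\mathcal D|_Z\|_{\rm HS}^2\le K/k,\qquad \|(I-P_Z)|_V\|_{\rm HS}^2\le K/k. \tag{8}$$

*Step 5: Passing to a finite window.* Define a linear map $\Phi$ on $Z$ by $\Phi(E_mv)=g_m(\mathcal D)v$, for each retained right singular vector $v$ of $E_m|_V$. By (7),
$$\|\Phi-I\|_{\rm HS}^2\le Kk^3/d=K/k.$$
The coefficients of a polynomial of degree $d$ bounded by one on $[-1,1]$ have absolute sum at most $K^d$, as its Chebyshev expansion shows. Hence $\|\Phi u\|_*\le K^d\|u\|$ for $u\in Z$.

Let $\zeta_0,\zeta_1,\zeta_2$ list orthonormal bases of $P_0\mathcal X,Z^1,Z^2$. For $i=1,2$, obtain $z_i$ from $\zeta_i$ by applying $\Phi$, keeping the $\mathcal K_i$ component, and deleting all coefficients of lag at least $\ell$. Obtain $z_0$ from $\zeta_0$ by the same deletion. The deletion changes each entry by at most $K^de^{-\vartheta\ell}$ in $L^2$. Taking $\ell$ to be a large constant multiple of $d$, we get
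$$\mathbb E|z-\zeta|^2\le K/k. \tag{9}$$

*Step 6: Sufficiency.* Consider player 1; player 2 is symmetric. Put $U=(x_0,z_2)$.

Since $\zeta_2$ is orthonormal and orthogonal to $\mathcal H_0$, (9) shows that for large $k$ every combination $\alpha^\top z_2$ is at distance at least $|\alpha|/2$ from $\mathcal H_0$. Its coefficients on sensor 2 therefore have norm at least $|\alpha|/K$, and they all lie outside $h_1$. By (1),
$$\operatorname{Cov}(U\mid h_1)\succeq K^{-1}I.$$
The same argument for $z_1$, together with (9) for $z_0$, shows that the entries of $z$ are linearly independent.

The projection of $(x_0,\zeta_2)$ onto $\mathcal H_1$ is $(P_0x_0+P_1x_0,\,P_1\zeta_2)$. By (8), it is within $K/\sqrt k$ in $L^2$ of $B(\zeta_0,\zeta_1)$, where $B=\operatorname{Cov}((x_0,\zeta_2),(\zeta_0,\zeta_1))$. Since $B$ has operator norm at most $K$, (9) gives
$$\|\mathbb E[U\mid\mathcal H_1]-B(z_0,z_1)\|_2\le K/\sqrt k .$$

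Now let $u$ be an entry of $U-\mathbb E[U\mid\mathcal H_1]$. It is uncorrelated with $\mathcal H_1$, and $\|u\|_*\le K^d$. By Step 1, its covariances with the coordinates of lag at least $\ell$ have norm at most $K^de^{-\vartheta\ell}$. By (1), $\|\mathbb E[u\mid h_1]\|_2\le 1/k$, provided that the constant $\ell/d$ is large enough.

There are at most $Kk$ such entries, so $\mathbb E[U\mid h_1]$ is within $K/\sqrt k$ of $B(z_0,z_1)$. It is then also within $K/\sqrt k$ of its own projection $\mathbb E[U\mid z_0,z_1]$. By Lemma 2, the summary is $K/\sqrt k$-sufficient. Choosing $k$ of order $\eta^{-2}$ proves (a). ∎

### Proof of Theorem 1(b)

Let $\mathbf y=(y_{-j})_{0\le j\le2L}$, and let $\Gamma$ be its covariance matrix. Define three operators on the lag index:
$$D=\operatorname{diag}\big(\cos\tfrac{\pi j}{4L}\big),\qquad D'=\operatorname{diag}\big(\sin\tfrac{\pi j}{4L}\big),\qquad(\mathsf Fu)_j=\kappa^{L-j}u_{2L-j}.$$
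The coefficient vectors in (4) are orthonormal. The projection $\Pi$ onto their span satisfies
$$\Pi=D(I+\mathsf F)D,\qquad I-\Pi=D'(I-\mathsf F)D'.$$

By (3), $\mathsf F$ commutes with $\Gamma$. Hence
$$[\Pi,\Gamma]=D(I+\mathsf F)[D,\Gamma]+[D,\Gamma](I+\mathsf F)D.$$
Moreover,
$$\|[D,\Gamma]\|_{\rm HS}^2\le KL^{-2}\sum_{0\le j,k\le2L}(j-k)^2\rho^{2|j-k|}\le K/L.$$
So the cross-covariance $\Pi\Gamma(I-\Pi)=[\Pi,\Gamma](I-\Pi)$ has Hilbert–Schmidt norm at most $K/\sqrt L$.

Let $\mathcal J$ be the set of coordinates of lag greater than $2L$. Three further cross-covariances have Hilbert–Schmidt norm at most $K/L$:

- that of $\Pi\mathbf y$ with $\mathcal J$, since $D_{jj}\le(2L-j)/L$ and $\|\operatorname{Cov}(y_{-j},\mathcal J)\|_{\rm HS}\le K\rho^{2L-j}$;
- that of $(I-\Pi)\mathbf y$ with $x_0$, since $D'_{jj}\le j/L$ and $\|\operatorname{Cov}(y_{-j},x_0)\|_{\rm HS}\le K\rho^j$;
- that of $x_0$ with $\mathcal J$, which is at most $K\rho^{2L}$.

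The projection $\Pi$ acts on each sensor separately. So after an orthogonal change of coordinates, $h_i=(z_0,z_i,W)$, where $W$ consists of $\mathcal J$ and part of $(I-\Pi)\mathbf y$. The bounds above give
$$\|\operatorname{Cov}((x_0,z),W)\|_{\rm HS}\le K/\sqrt L.$$

The residual $U_i-\mathbb E[U_i\mid z_0,z_i]$ is uncorrelated with $(z_0,z_i)$. By Lemma 1, it is the image of $(x_0,z)$ under a matrix of norm at most $K$. Thus (1) yields
$$\|\mathbb E[U_i\mid h_i]-\mathbb E[U_i\mid z_0,z_i]\|_2\le K/\sqrt L,\qquad\operatorname{Cov}(U_i\mid h_i)\succeq K^{-1}I.$$
Apply Lemma 2 with $L$ of order $\eta^{-2}$. ∎

### Proof of Lemma 3

Generate the monitoring signals from the actions and independent uniform variables. Call these variables, together with all seeds, the *auxiliary randomness*. It is independent of $(x,y)$.

Fix a block starting at $\tau$, and put $\theta=\tau+2\ell$. We modify the expected average reward over $[\theta,\theta+T)$ in four steps.

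*Step 1: Remove the effect of earlier controls on rewards.* For $t\ge\theta$, write $m_t=A^{t-\theta}m_\theta+m_t'$. The term $m'_t$ depends only on public signals after $\theta$.

Condition on all of $y$, on all $x_u$ with $u\ne t$, and on the auxiliary randomness. This determines all actions and signals, and it leaves $x_t$ Gaussian with a fixed nondegenerate covariance. Replacing $r_i(x_t+m_t,a_t)$ by $r_i(x_t+m'_t,a_t)$ therefore changes its expectation by at most $K\rho^{t-\theta}$. The average changes by at most $K/T$.

*Step 2: Remove their effect on observations.* Within the block,
$$\hat y_t=y_t+CA^{t-\tau}m_\tau.$$
Every player's readings can be recovered from her values of $\hat y$ and the public signals.

Condition on $x$, the auxiliary randomness and the history up to time $\theta-\ell$. The average reward is then a bounded function of $(\hat y_t)_{\theta-\ell<t<\theta+T}$. This vector is Gaussian with covariance $I\otimes R$. It differs from the corresponding part of $y$ by a fixed shift of Euclidean norm at most $K\rho^\ell$. Replacing it by that part of $y$ changes the expectation by at most $K\rho^\ell$.

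If player $i$ follows the lift, the modified expectation is exactly $\tilde V_i(\chi)$. This proves the lower bound.

*Step 3: Remove the deviator's extra information.* Take $z$ and $h_i$ with $\theta$ as the time origin. Player $i$'s information at $\theta$ is now a function of $h_i$ and auxiliary randomness. That randomness is independent of the pure strategies that the others draw at $\theta$, and of later monitoring noise.

Replace $h_i$ by a copy drawn from its conditional law given $(z_0,z_i)$. By (2), the law of $(x_\theta,z,h_i)$ changes by at most $\eta$ in total variation. The future of $(x,y)$ depends on the past only through $x_\theta$, so the expected average changes by at most $2\eta$.

*Step 4: Quantize.* Replace $Y$ by $\tilde Y$, at a further cost of at most $2\eta$. The other players use only cells. Player $i$ can generate everything she sees from her cells, her monitoring signals and independent randomness. She is therefore using a mixed strategy of the truncated game against $\chi_{-i}$, and she earns at most $\tilde V_i(\chi)$. ∎

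### Proof of Theorem 2

The discounted payoff is a convex combination of normalized discounted averages over blocks. Within a block, the discounted and plain averages differ by at most $2(1-\delta)(2\ell+T)\le6(1-\delta)T$. The plain average differs from the average over the last $T$ stages by at most $4\ell/T$. Lemma 3 and $\rho^\ell\le K/\ell$ give the claim.

For the $H$-stage average, the last incomplete block has weight at most $3T/H$. ∎

### Proof of Corollary 1

An $\eta$-sufficient summary remains so if its declared length is increased, because $h_i$ then shrinks. We may thus assume $\ell\ge1/\eta$ in Theorem 1. Apply Theorem 2 with $\eta$ a small multiple of $\varepsilon$ and $T=\lceil\ell/\eta\rceil$.

In the zero-sum case, let $v_\varepsilon$ be the value of the resulting truncated game. By Lemma 3, each player's lifted strategy guarantees $v_\varepsilon$ up to $\varepsilon$ over all long horizons. Playing these strategies against each other gives $|v_\varepsilon-v_{\varepsilon'}|\le\varepsilon+\varepsilon'$. So $v_\varepsilon$ converges as $\varepsilon\to0$, and its limit is the uniform value. ∎

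### Proof of Lemma 4

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, indexed by lag. Let $Se_j=e_{j+1}$, and let $E_0=I-SS^\top$ be the projection onto $e_0$. In this proof, $X$ and $X'$ denote symmetric Hilbert–Schmidt operators, and $\|X\|$ is the Hilbert–Schmidt norm.

*Step 1: A map without approximate fixed points.* On $\mathcal H=\ell^2\oplus\ell^2$, put $e=(e_0,0)$ and $E=ee^\top$, and define
$$J_0(u,u')=(u',-u),\qquad J_1(u,u')=(Su',-S^\top u).$$
Both operators are skew-symmetric, with $J_0^\top J_0=I$ and $J_1^\top J_1=I-E$. Thus $J_0$ pairs off all basis vectors, and $J_1$ pairs off all but $e$. In finite dimension, parity would forbid having both.

Put $\alpha_r=1+\cos\pi r$ and $\beta_r=\sin\pi r$, so that $(\alpha_r\pm1)^2+\beta_r^2\ge1$. Define the Lipschitz path
$$L_r=\begin{cases}2E,&0\le r\le1,\\ 2E+\alpha_r(I-E)+\beta_rJ_1,&1\le r\le2,\\ \alpha_rI+\beta_rJ_0,&2\le r\le3,\\ 0,&r\ge3.\end{cases}$$
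Then define the bounded Lipschitz map
$$F_0(X)=L_rXL_r^\top+(1-r^2)_+E,\qquad r=\|X\|^{1/2}.$$

Let $u=te+w$ with $w\perp e$, and put $r=|u|$. Then $F_0(uu^\top)=gg^\top$, where $g=L_ru$ if $r\ge1$, and $g=(1+3t^2-|w|^2)^{1/2}e$ if $r\le1$. We claim that $|g\pm u|\ge1/2$ for both signs.

- Let $r\le1$. Either $|w|\ge1/2$, or $|g|^2\ge3/4+3t^2\ge(|t|+1/2)^2$. Each case gives the claim.
- Let $1\le r\le2$. The vectors $e,w,J_1w$ are orthogonal and $|J_1w|=|w|$. So $|g\pm u|^2\ge t^2+|w|^2\ge1$.
- Let $r\ge2$. Since $J_0u\perp u$ and $|J_0u|=|u|$, we have $|g\pm u|\ge|u|$.

Consequently,
$$\|F_0(uu^\top)-uu^\top\|\ge\frac{|g-u|\,|g+u|}{\sqrt2}>\frac16. \tag{10}$$

Let $\phi:[-1,1]\to[0,1]$ be Lipschitz, vanish on $[-1,3/4]$, and satisfy $\phi(1)=1$. Put $\mathcal R(X)=X\phi(X/\|X\|)$ and $\mathcal R(0)=0$. At most one eigenvalue of $X/\|X\|$ exceeds $3/4$, so $\mathcal R(X)$ has the form $uu^\top$. Also, $\mathcal R$ fixes every $uu^\top$. A Lipschitz function of symmetric operators is Lipschitz in Hilbert–Schmidt norm, so the positively homogeneous map $\mathcal R$ is Lipschitz.

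The map $F=F_0\circ\mathcal R$ is therefore bounded and Lipschitz, and all its values have the form $uu^\top$. By (10), $\|F(F(X))-F(X)\|>1/6$. Hence
$$\|F(X)-X\|\ge\frac1{6\operatorname{Lip}(F)}\qquad\text{for all }X. \tag{11}$$

*Step 2: Approximating $F$ by formulas.* Let $\mathcal L=\operatorname{span}\{I,E,J_0,J_1\}$. Call a map a *formula* if it is built from its argument and the constant $E$ by finitely many of the following operations:

- linear combinations;
- symmetrized products $XX'+X'X$;
- multiplication by an inner product $\langle X,X'\rangle$;
- congruences $X\mapsto LXL^\top$ with $L\in\mathcal L$.

On every ball, $F$ is a uniform limit of formulas. For $F_0$, polarization writes $L_rXL_r^\top$ as a combination of fixed congruences. The coefficients are continuous functions of $\langle X,X\rangle$, and we approximate them by polynomials. For $\mathcal R$, we replace $\phi$ by a polynomial and $1/\|X\|$ by a polynomial in $\langle X,X\rangle$ close to $1/\max(\|X\|,\epsilon)$, with $\epsilon$ small. Composing these approximations gives one for $F$.

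*Step 3: Irreversibility yields the shift.* Put $\Theta=Q^{-1}A$. There is a vector $q$ with $\Theta^\top q\notin\operatorname{span}(\Theta q)$. Suppose not. On the set where $q^\top\Theta q\ne0$, the relation $\Theta^\top q=\lambda\Theta q$ forces $\lambda=1$. This set is dense because $\Theta$ is not skew-symmetric, so $\Theta$ would be symmetric.

Choose $p$ with $p^\top\Theta q=0$ and $p^\top\Theta^\top q=-1$. The covariance operator $\Sigma$ of $(s_{-j})_{j\ge0}$ satisfies
$$\Sigma^{-1}=(I-S\otimes A^\top)(I\otimes Q^{-1})(I-S^\top\otimes A).$$
Expanding, we find constants $\alpha,\beta$ such that
$$(I\otimes p^\top)\,\Sigma^{-1}(I\otimes q)=\alpha I+\hat S,\qquad \hat S=S+\beta E_0. \tag{12}$$
Since $\hat S^\top\hat S=I+\beta^2E_0$, the shift $S$ is a polynomial of degree at most two in $\hat S$ and $\hat S^\top$, whether or not $\beta=0$. So every $L\in\mathcal L$ is a $2\times2$ matrix of such polynomials, of degree at most four.

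*Step 4: The sensors.* We use $d$ channels. The first $k=62$ are called *registers*. For each pair of registers $(i,j)$ we add a *path* from $i$ to $j$, made of two new channels. We also add one special path from register $1$ to itself. The two channels of a path are its *first* and *second* channels.

Let $M_1$ be the $n\times d$ matrix with column $q$ at the first channel of the special path, column $p$ at its second channel, and zeros elsewhere.

Choose a symmetric $d\times d$ matrix as follows. Along each path, the three entries linking source register, first channel, second channel and target register equal $1$. The one exception is the middle entry of the special path, which equals $-\alpha$. All other off-diagonal entries vanish. With a large diagonal the matrix is positive definite, and we write it as $M_2^\top M_2$.

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ list the reciprocals of the first $d$ primes. Let $\xi,\nu,\nu',\nu''$ be independent standard Gaussian white noises, independent of the state. For $\sigma>0$, define
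$$o_{1,t}=\xi_t,\qquad o_{2,t}=\begin{pmatrix}s_t+\sigma M_1\xi_t+\sigma\nu_t\\ \sigma M_2\xi_t+\nu_t'\end{pmatrix},\qquad o_{3,t}=\Lambda^{1/2}\xi_t+(I-\Lambda)^{1/2}\nu_t''.$$
The joint noise covariance is positive definite.

For $u\in\ell^2\otimes\mathbb R^d$, we have $\mathbb E_1\mathbb E_j\langle u,\xi\rangle=\langle B_ju,\xi\rangle$, where
$$B_j=\operatorname{Cov}(\xi,o_j)\operatorname{Cov}(o_j)^{-1}\operatorname{Cov}(o_j,\xi).$$
Thus $B_3=I\otimes\Lambda$. Write also $\mathbb E_1\mathbb E_2[q^\top s_0]=\langle g_\sigma,\xi\rangle$. Since $\operatorname{Cov}(o_2)=\operatorname{diag}(\Sigma,I)+O(\sigma^2)$, as $\sigma\to0$ we have
$$\sigma^{-2}B_2\to B:=M_1^\top\Sigma^{-1}M_1+M_2^\top M_2,\qquad \sigma^{-1}g_\sigma\to \bar g:=e_0\otimes M_1^\top q. \tag{13}$$
The first limit is in operator norm, with $M_1$ and $M_2$ acting at each lag.

*Step 5: Expressing formulas through the sensors.* Let $D_{\rm reg}$ and $D_{\rm sec}$ be the projections onto the registers and onto the second channels. Let $D$ be any diagonal matrix supported on the first channels. By (12), the operator
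$$D_{\rm reg}\,B\,D_{\rm sec}\,B\,D\,B\,D_{\rm reg}$$
sends the content of each register along each path leaving it, with the weight prescribed by $D$. The special path also applies $\hat S$.

So products of $B$ and diagonal matrices can apply any constant matrix to the registers. They can also apply $\hat S$ to register $1$ while fixing the other registers and, by transposition, do the same with $\hat S^\top$.

Identify $\mathcal H$ with the first two registers. Every $L\in\mathcal L$, extended by zero, is such a product. Indeed, there are $31$ words of length at most four in $\hat S$ and $\hat S^\top$. Copy each of the two inputs once per word, apply the words letter by letter, and take linear combinations. Likewise, $e$ is a multiple of $D_{\rm reg}BD\bar g$, where $D$ selects the first channel of the special path.

Extend $F$ to operators on $\ell^2\otimes\mathbb R^d$ by first compressing to $\mathcal H$. Inequality (11) still holds. By Step 2 and (13), on any ball and for small $\sigma$, we can approximate $F$ uniformly by a finite composition of:

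- the first three operations of Step 2;
- congruences by $B_2$ and by diagonal matrices;
- the constant $g_\sigma g_\sigma^\top$.

*Step 6: From operators to random variables.* Associate with $X$ the variable $f_X=\sum_{a,a'}X_{aa'}(\xi_a\xi_{a'}-\mathbf 1\{a=a'\})$, where the indices run over lags and channels. These variables form the second Wiener chaos of $\xi$. Let $\Pi$ be the projection onto it. We use the following standard facts [25]:

- $\mathbb E f_Xf_{X'}=2\langle X,X'\rangle$ and $\Pi(f_Xf_{X'})=2f_{XX'+X'X}$.
- Conditional expectation given a jointly Gaussian family acts on Wick products factor by factor.
- On the sum of the chaoses of order at most four, all $L^p$ norms with $1\le p<\infty$ are equivalent.

The second fact gives
$$\mathbb E_1\mathbb E_2f_X=f_{B_2XB_2},\qquad \mathbb E_1\mathbb E_2\big[(q^\top s_0)^2-\mathbb E(q^\top s_0)^2\big]=f_{g_\sigma g_\sigma^\top}.$$
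It also shows that $\mathbb E_1\mathbb E_3$ multiplies a Hermite monomial of total degree $n_i$ in channel $i$ by $\prod_i\lambda_i^{n_i}$. These eigenvalues are reciprocals of integers, so each is isolated in the spectrum. Their spectral projections are therefore norm limits of polynomials in $\mathbb E_1\mathbb E_3$ with no constant term.

The projection for the eigenvalue $1$ is the expectation. By unique factorization, the projection $\Pi_{ij}$ for $\lambda_i\lambda_j$ extracts the second-chaos terms in channels $i$ and $j$. Hence $\Pi=\sum_{i\le j}\Pi_{ij}$, and $f_{DXD}=\sum_{i\le j}D_{ii}D_{jj}\Pi_{ij}f_X$ for every diagonal $D$.

Thus every operation listed at the end of Step 5 is a finite composition of *elementary steps*: linear combinations, pointwise products, these spectral projections, and $\mathbb E_1\mathbb E_2$ applied to an earlier value or to a quadratic function of $s_0$. All intermediate values lie in chaoses of order at most four.

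*Step 7: The circuit.* By (11), there is $\gamma>0$ with $\|f_{F(X)}-f_X\|_2\ge4\gamma$ for all $X$. Since $F$ is bounded, there is a level such that clipping at that level changes every $f_{F(X)}$ by at most $\gamma$ in $L^2$. Let $\varphi_1$ be this clipping map.

For square-integrable $f$, define $X$ by $f_X=\Pi\varphi_1(f)$, and put $\Psi^\circ(f)=f_{F(X)}$. Then
$$4\gamma\le\|\Pi(\varphi_1(f)-\Psi^\circ(f))\|_2\le\|f-\Psi^\circ(f)\|_2+\gamma. \tag{14}$$

These operators $X$ lie in a fixed ball. By Steps 5 and 6, we can fix $\sigma$ and a finite composition of elementary steps, starting from $\Pi\varphi_1(f)$, that is within $\gamma$ of $\Psi^\circ(f)$ for all $f$.

Now approximate each elementary step by clipping its inputs at a high level and, for a spectral projection, using a polynomial in $\mathbb E_1\mathbb E_3$. By the equivalence of moments, the error can be made uniformly small on the bounded set of inputs that occur. Each approximation is globally Lipschitz in $L^2$. Choosing them from the last step to the first, we can therefore make the total error at most $\gamma$.

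The input $f$ enters only through $\mathbb E_1\mathbb E_3\varphi_1(f)$, so the result is a circuit $\Psi$ of the form (5). It is within $2\gamma$ of $\Psi^\circ$, and (14) gives $\|\Psi(f)-f\|_2\ge\gamma$. ∎

### Proof of Lemma 5

Take a finite grid of mesh $\epsilon$ in an interval containing the ranges of all the $\varphi_g$. Player 1 chooses grid values $a=(a_1,\dots,a_G)$. Player $j\in\{2,3\}$ chooses a grid value $a_g'$ for each $g$ with $j(g)=j$.

Define the targets
$$W_1(a,s)=\varphi_1(\psi(a)),\qquad W_g(a,s)=\varphi_g(a_1,\dots,a_{g-1},s)\quad(g\ge2).$$
Player 1 has loss $\sum_g(a_g-a_g')^2$. Player $j\in\{2,3\}$ has loss $\sum_{g:j(g)=j}(a_g'-W_g(a,s_0))^2$. The rewards are the negated losses, rescaled to be bounded by one.

Suppose that no player can reduce her expected loss by more than $\epsilon^2$. No player's target depends on her own action or seed, and each player can round the conditional mean of her target to the grid. So, with $u_g=\mathbb E_1a_g'$,
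$$\|a_g-u_g\|_2\le\epsilon\sqrt{G+1},\qquad\|a_g'-\mathbb E_{j(g)}W_g(a,s_0)\|_2\le\epsilon\sqrt{G+1}.$$
Since the $W_g$ are Lipschitz,
$$\|u_g-\mathbb E_1\mathbb E_{j(g)}W_g(u,s_0)\|_2=O(\epsilon),$$
with a constant that depends only on the circuit.

Put $f=\psi(u)$. By induction on $g$, each $u_g$ is within $O(\epsilon)$ of the value of gate $g$ on input $f$. Hence $\|\Psi(f)-f\|_2=O(\epsilon)$. For a small enough fixed $\epsilon$, this contradicts Lemma 4. ∎

### Proof of Theorem 3

Suppose that $Q^{-1}A=\kappa(Q^{-1}A)^\top$ with $\kappa=\pm1$. Then $AQ=\kappa QA^\top$. The stationary covariance $\Sigma_0=\sum_{k\ge0}A^kQ(A^\top)^k$ therefore satisfies $A\Sigma_0=\kappa\Sigma_0A^\top$. Since $\operatorname{Cov}(y_t,y_0)=CA^t\Sigma_0C^\top$ for $t\ge1$, the observations are reversible up to sign for every choice of sensors. Corollary 1 gives the second statement of the theorem, which implies the third.

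Now suppose that $Q^{-1}A$ is neither symmetric nor skew-symmetric. Take the sensors of Lemma 4 and the rewards of Lemma 5, with $b=0$ and constant monitoring signals. An action then affects only the rewards of the current stage.

Fix $\ell$ and a profile with window $\ell$. By Lemma 5 and stationarity, at each $t\ge\ell$ the three players' gains from best responding would sum to at least $\varepsilon_1$ if they knew their infinite pasts.

In the game, player $i$ knows her observations only from time $0$. Her best response depends only on her conditional law of $s_t$ and the other players' last $\ell$ observations. By martingale convergence, (1) and Lemma 2, omitting the negative times changes this law by an expected total variation that tends to zero as $t\to\infty$. This error does not depend on the profile. So there is a time $t_0$, depending on $\ell$ but not on the profile, from which the achievable gains sum to at least $\varepsilon_1/2$ at every stage. Before $t_0$ they are nonnegative.

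Consider, for each player, the unilateral deviation of best responding at every stage. The three normalized gains sum to at least $\delta^{t_0}\varepsilon_1/2$. Once $\delta^{t_0}>1/2$, one of them exceeds $\varepsilon_0:=\varepsilon_1/12$. Thus no profile with window $\ell$ is an $\varepsilon_0$-Nash equilibrium, and the third statement fails. ∎
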